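# The Number of Samples Needed by Every Layered Threshold Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the number of samples needed for learning a layered threshold network depends on the widths of its layers. With $d\ge2$ real inputs and two hidden layers of $n$ and $M$ nodes, the VC dimension is within absolute constant factors of
$$nd\log 2n+\min\{R(n,d),\ nM\log 2M\},$$
where $R(n,d)$ is the maximum number of regions formed by $n$ hyperplanes. We extend the formula to all depths and widths. Its constants are absolute for Boolean inputs, and depend at most on $d$ for real inputs. We also show that $\Theta(2^n/n^2)$ nodes in one hidden layer are necessary and sufficient for computing all Boolean functions of $n$ variables.

## 1 Introduction

There are two classical ways to estimate how many samples a neural network needs. One counts weights, as Baum and Haussler [6] did. The other counts the regions into which the first hidden layer cuts the input space. Mehrotra, Mohan and Ranka [15] took the second approach for networks with $d$ inputs, $n$ first-layer nodes, and a second-layer node for each of $M$ clusters. They argued that about $M\min(n,d)$ samples near the class boundaries are needed, and conjectured that the number is in fact about $Md^2$.

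Neither count is adequate alone. Weights placed behind a narrow layer cannot distinguish inputs that this layer has merged. Regions are of little use if later layers have too few weights to label them. The weight bound is known to be tight for special architectures, but this does not tell us how many samples a *given* architecture needs. We answer that question for two-class problems.

An *architecture* has $n_0=d$ inputs, hidden layers of widths $n_1,\dots,n_L$, and one output node. Each node outputs 1 if an affine function of the preceding layer is nonnegative, and 0 otherwise. A set of inputs is *shattered* if every labelling of it is computed for some choice of weights. The size $V$ of a largest shattered set is the *VC dimension*, and it determines the number of samples needed (Section 4).

Logarithms are binary. We write $X\gtrsim Y$ if $X\ge cY$ for an absolute constant $c>0$, and $X\asymp Y$ if also $Y\gtrsim X$. The results involve two quantities:
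$$R(n,d)=\sum_{i=0}^d\binom ni,\qquad E_k=\sum_{j=1}^k n_{j-1}n_j\log\frac{2W_k}{n_{j-1}},\quad\text{where } W_k=\sum_{j=1}^k n_{j-1}n_j .$$

### 1.1 Main Results

Section 2 treats two hidden layers, and Section 3 treats arbitrary depth. Section 4 converts the results into numbers of samples. The proofs are collected in the appendix. We obtain the following.

1. For two hidden layers and all $d\ge2$, $n\ge1$, $M\ge1$,
$$V\asymp nd\log 2n+\min\{R(n,d),\ nM\log 2M\}.$$

2. For every architecture with Boolean inputs,
$$V\asymp\min\{2^d,\ E_1+2^{n_1},\ \dots,\ E_{L-1}+2^{n_{L-1}},\ E_L\}.$$

3. For every architecture with $d\ge 2$ real inputs, $V$ has the order of
$$\min\{E_1+R(n_1,d),\ E_2+2^{n_2},\ \dots,\ E_{L-1}+2^{n_{L-1}},\ E_L\},$$
with constants depending only on $d$. They are absolute if $L\le2$, or $n_1\le d$, or this minimum is at most $2^d$.

4. One hidden layer of $O(2^n/n^2)$ nodes computes any Boolean function of $n$ variables, and this order is optimal.

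### 1.2 Related Work

A threshold network with $W$ weights has $V=O(W\log W)$ [6]. Our upper bounds use the same counting argument, stopped at a suitable layer. The contribution of this paper is the matching lower bounds.

Baum [5] and Bartlett [4] proved bounds linear in $W$ for one hidden layer and for certain networks with two. Maass [13] attained $W\log W$ for particular architectures with Boolean inputs and at least two hidden layers. Sakurai [18] attained it with real inputs and one hidden layer; see also [2, Chapter 6] and the results on unions in [7, 9]. Maass [14] asked whether $V=O(W)$ holds for Boolean inputs and one hidden layer. Result 2 gives $V\asymp\min\{2^d,dn_1\log 2n_1\}$ in that case, so the answer is no. We know of no earlier determination of $V$ for all networks with two hidden layers.

For general depth, Baldi and Vershynin [3] estimated a different quantity, the logarithm of the number of functions computed on the whole Boolean cube. Vershynin [20] and Rajput et al. [17] studied memorization of separated points, up to logarithmic factors and under conditions on the widths.

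Result 4 comes from covering a subset of $\{0,1\}^n$ by hyperplanes that avoid its complement. Aaronson et al. [1] placed the worst-case number of hyperplanes between the orders $2^n/n^2$ and $2^n/n$. We show that the smaller order is correct.

Several ideas are borrowed. Testing an equality with two parallel nodes is due to Baum [5]. Storing a table through equality tests goes back to Nechiporuk [16] and Lupanov [12], and was applied to the VC dimension in [13]. Lemma 1 is a version, with prescribed slopes, of Eisenstat's theorem on unions of lines [9]. Theorem 2 uses Lupanov's grouping of rows by patterns [11] and the sphere partition used in [1]. Carrying an input past a succession of subnetworks appears in [3, 20].

## 2 Two Hidden Layers

On a finite set of inputs, the indicator of an affine equation $\varphi=0$ is the difference of the threshold functions $[\varphi\ge0]$ and $[\varphi>0]$. We call such a pair of nodes a *test*. One node in the next layer computes the OR of any number of tests, by summing these differences. Its value can then be copied to the output.

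### 2.1 Points Stored by the First Layer

**Lemma 1.** Let $\ell$ be sufficiently large. Put $m=\lceil\log2\ell\rceil$ and $\alpha_i=\lfloor(i-1)/m\rfloor$. There is a set
$$Z\subseteq\{0,\dots,m-1\}\times\{0,\dots,3\ell-1\},\qquad |Z|\ge \ell m/17,$$
each subset of which is the intersection of $Z$ with a union of lines
$$\{(s,a):a=\alpha_is+\beta_i\},\qquad i=1,\dots,\ell,\qquad \beta_i\in\{0,\dots,2\ell-1\}.$$

Only the intercepts vary. Therefore the same $\ell$ tests can label many copies of $Z$ independently, provided that each copy can adjust the intercepts through an input of its own.

**Lemma 2.** With $d\ge2$ real inputs, $V\gtrsim dn_1\log2n_1$.

### 2.2 Groups of Parallel Hyperplanes

A *grid* is a product $Y=[a_1]\times\dots\times[a_t]$, where $[a]=\{0,\dots,a-1\}$. Its *rank* is $\sum_i(a_i-1)$. An *additive function* on $Y$ has the form $\sum_iw_i(y_i)$, and its zero set is a *level set*. An intersection of level sets is again a level set, as a generic linear combination of the functions shows.

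A layer *presents* $Y$ if there are inputs, indexed by $Y$, on which every additive function is an affine function of that layer's outputs. For example, $t\le d$ groups of hyperplanes, perpendicular to different coordinate axes, present the grid of their regions. Its rank is the number of hyperplanes. Boolean inputs present a grid of rank $d$.

**Theorem 1.** In a grid of size $N$ and rank $r$, unions of at most $K$ level sets shatter a set of size $\gtrsim\min\{N,\ rK\log2K\}$.

**Corollary 1.** If layer $j-1$ presents such a grid and $j\le L$, then $V\gtrsim\min\{N,\ rn_j\log2n_j\}$.

For $n_j\ge2$, this follows by using $\lfloor n_j/2\rfloor$ tests. For $n_j=1$, a single node shatters $r+1$ points with affinely independent codes.

When the grid is a cube, we can label all of it.

**Theorem 2.** Every subset of $\{0,1\}^n$ is a disjoint union of $O(2^n/n^2)$ hyperplane sections of $\{0,1\}^n$. The least width of a single hidden layer that can compute every Boolean function of $n$ variables is $\asymp2^n/n^2$.

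### 2.3 Hyperplanes in General Position

Parallel groups may form fewer than $R(n,d)$ regions, by a factor exponential in $d$. To avoid this loss, we take an arrangement with the maximum number of regions and divide its regions into many grids.

**Lemma 3.** With $d\ge2$ real inputs and $L\ge2$, we have $V\gtrsim\min\{R(n_1,d),\ n_1n_2\log2n_2\}$.

**Theorem 3.** With $d\ge2$ real inputs and two hidden layers of widths $n$ and $M$,
$$V\asymp nd\log2n+\min\{R(n,d),\ nM\log2M\}.$$

## 3 Any Number of Hidden Layers

### 3.1 The Counting Bound

For a set $\Gamma$ of nodes with fan-ins $p_v$, define
$$W(\Gamma)=\sum_{v\in\Gamma}p_v,\qquad E(\Gamma)=\sum_{v\in\Gamma}p_v\log\frac{2W(\Gamma)}{p_v}.$$
The first $k$ layers have $E(\Gamma)=E_k$, and layer $j$ alone has $E(\Gamma)=n_{j-1}n_j\log2n_j$. Also, $E$ increases with $\Gamma$.

A distribution on $s$ points has entropy at most $\log s$. Hence $W(\Gamma)\le E(\Gamma)\le W(\Gamma)\log2|\Gamma|$, and a partition of $\Gamma$ into $s$ parts satisfies
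$$E(\Gamma)\le\sum_iE(\Gamma_i)+W(\Gamma)\log s\le(1+\log s)\sum_iE(\Gamma_i).\tag{1}$$

**Lemma 4.** We always have $V\lesssim E_L$. If layer $k$ takes at most $\rho$ values for each choice of weights, then $V\lesssim E_k+\rho$.

### 3.2 Points Stored by Later Layers

To match Lemma 4, all the layers before a bottleneck must contribute together. This is hardest when a layer is barely wide enough to transmit the identity of its input, since the same nodes must then both transmit and store.

**Lemma 5.** Let $i\ge0$ and $i+2\le k\le L$. Suppose there are inputs indexed by $z\in\{0,1\}^b$ on which $z$ is an affine function of the outputs of layer $i$. If $n_j\ge b+2$ for $i<j<k$, then
$$V\gtrsim\min\{2^b,\ E(\text{layers }i+2,\dots,k)\}.$$

### 3.3 Bounds on $V$

**Theorem 4.** For every architecture with inputs in $\{0,1\}^d$,
$$V\asymp\min\{2^d,\ E_1+2^{n_1},\dots,E_{L-1}+2^{n_{L-1}},\ E_L\}.$$

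For real inputs, put
$$F(\rho)=\min\{E_1+\rho,\ E_2+2^{n_2},\dots,E_{L-1}+2^{n_{L-1}},\ E_L\}.$$
Let $R=R(n_1,d)$, $t=\min(n_1,d)$, and $G=2^{t\lfloor\log(1+n_1/t)\rfloor}$. The first layer can present a grid of size $G$ whose sides are powers of two.

**Theorem 5.** For every architecture with $d\ge2$ real inputs,
$$(2e)^{-d}F(R)\le F(G)\lesssim V\lesssim F(R).$$
Moreover, $V\asymp F(R)$ if $L\le2$, or $n_1\le d$, or $F(R)\le2^d$.

## 4 Number of Samples Required

Let $S(\epsilon,\delta)$ be the least number of random examples with which some algorithm attains error at most $\epsilon$ with probability at least $1-\delta$. This must hold for every input distribution and every target computed by the architecture. For $\epsilon,\delta\le1/100$, it is known [8, 10] that
$$S(\epsilon,\delta)\asymp\frac{V+\log(1/\delta)}{\epsilon}.$$
Theorems 3–5 therefore determine $S$. The estimates in [15] concern informally defined boundary samples, but we can compare them with $S$ for the networks proposed there.

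Suppose first that $n$ is the least width with $R(n,d)\ge M$. Since $R(n,d)\le2R(n-1,d)$, Theorem 3 gives
$$V\asymp M+nd\log2n .$$
Once the first layer is paid for, each cluster costs a constant number of samples at fixed accuracy. The factor $\min(n,d)$ does not appear.

Next consider the network for a chessboard with $M=a^d$ clusters, which has $n=d(a-1)$. For $a=2$ we get $V\asymp M$. For fixed $a\ge3$ and large $d$, Stirling's formula gives
$$R(n,d)\ge\binom nd\ge(2a-2-o(1))^d,$$
which exceeds $nM\log2M$. Hence $V=\Theta_a(Md^2)$, the order conjectured in [15]. This is the cost of learning an arbitrary target with that architecture, and it arises because the hyperplanes need not remain parallel.

Finally, $L$ hidden layers of width $w$ on $w$ Boolean inputs have
$$V\asymp\min\{2^w,\ w^2L\log(2wL)\}.$$
Thus the cost per weight grows with depth until a constant fraction of the cube is shattered.

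## 5 Concluding Discussion

Weights and regions together determine the sample requirement of a layered threshold network. For each layer, we add the contribution of the weights up to that layer to the number of patterns it can transmit. The smallest of these sums gives the order of $V$.

One gap remains. For real inputs with $L\ge3$, $n_1>d$ and $F(R)>2^d$, our bounds may differ by a factor exponential in $d$. Closing it seems to require knowing how many regions of an arrangement a narrow second layer can keep distinct. We have also not treated several output nodes, or connections that skip layers.

## References

[1] J. Aaronson, C. Groenland, A. Grzesik, T. Johnston and B. Kielak, *Exact Hyperplane Covers for Subsets of the Hypercube*, Discrete Mathematics 344, 2021.

[2] M. Anthony and P.L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

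[3] P. Baldi and R. Vershynin, *The Capacity of Feedforward Neural Networks*, Neural Networks 116, 2019.

[4] P.L. Bartlett, *Vapnik-Chervonenkis Dimension Bounds for Two- and Three-Layer Networks*, Neural Computation 5, 1993.

[5] E.B. Baum, *On the Capabilities of Multilayer Perceptrons*, Journal of Complexity 4, 1988.

[6] E.B. Baum and D. Haussler, *What Size Net Gives Valid Generalization?*, Neural Computation 1, 1989.

[7] M. Csikós, N.H. Mustafa and A. Kupavskii, *Tight Lower Bounds on the VC-dimension of Geometric Set Systems*, JMLR 20, 2019.

[8] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, *A General Lower Bound on the Number of Examples Needed for Learning*, Information and Computation 82, 1989.

[9] D. Eisenstat, *k-Fold Unions of Low-Dimensional Concept Classes*, Information Processing Letters 109, 2009.

[10] S. Hanneke, *The Optimal Sample Complexity of PAC Learning*, JMLR 17, 2016.

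[11] O.B. Lupanov, *On Rectifier and Contact-Rectifier Circuits*, Doklady Akademii Nauk SSSR 111, 1956.

[12] O.B. Lupanov, *On the Synthesis of Circuits of Threshold Elements*, Problemy Kibernetiki 26, 1973.

[13] W. Maass, *Neural Nets with Superlinear VC-Dimension*, Neural Computation 6, 1994.

[14] W. Maass, *Perspectives of Current Research about the Complexity of Learning on Neural Nets*, in Theoretical Advances in Neural Computation and Learning, Kluwer, 1994.

[15] K.G. Mehrotra, C.K. Mohan and S. Ranka, *Bounds on the Number of Samples Needed for Neural Learning*, Report SU-CIS-90-20, Syracuse University, 1990.

[16] E.I. Nechiporuk, *On the Synthesis of Circuits of Threshold Elements*, Problemy Kibernetiki 11, 1964.

[17] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, *An Exponential Improvement on the Memorization Capacity of Deep Threshold Networks*, NeurIPS, 2021.

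[18] A. Sakurai, *Tighter Bounds of the VC-Dimension of Three-Layer Networks*, World Congress on Neural Networks, 1993.

[19] N. Sauer, *On the Density of Families of Sets*, Journal of Combinatorial Theory A 13, 1972.

[20] R. Vershynin, *Memory Capacity of Neural Networks with Threshold and Rectified Linear Unit Activations*, SIAM Journal on Mathematics of Data Science 2, 2020.

## 6 Appendix

We use Sauer's lemma [19]: a family of subsets of an $N$-point set that shatters no $v+1$ points has at most $R(N,v)$ members. We also use the standard estimates $R(N,v)\le(eN/v)^v$ for $1\le v\le N$, and $R(N,v)\le2^{NH_2(v/N)}$ for $v\le N/2$. Here $H_2$ is the binary entropy function.

### 6.1 Lines and the First Layer

**Proof of Lemma 1.** Restrict all lines to $s\in[m]$. They then lie in $[m]\times[3\ell]$. Choose the $\beta_i$ independently and uniformly from $[2\ell]$, and let $U$ be the union of the chosen lines. Let $q_i$ count the lines contained in $U$ that have slope $\alpha_i$ and intercept in $[2\ell]$.

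At most $m$ of these are chosen lines. Any other line meets each chosen line at most once, so it lies in $U$ only if its $m$ points are covered by $m$ distinct chosen lines. This has probability at most $\ell^m(2\ell)^{-m}\le1/(2\ell)$. Thus $\mathbb Eq_i\le m+1$.

Given $U$, there are at most $q_i$ possibilities for $\beta_i$. By Jensen's inequality, the entropy of $U$ satisfies
$$H(U)=H(\beta)-H(\beta\mid U)\ge\ell\log2\ell-\ell\log(m+1)\ge\ell m/2 .$$
So there are at least $2^{\ell m/2}$ different unions on $3\ell m$ points. Since $H_2(1/50)<1/6$, they shatter at least $3\ell m/50$ points. □

**Proof of Lemma 2.** If $n_1$ is bounded, it suffices that one node shatters $d+1$ points. Otherwise put $\ell=\lfloor n_1/2\rfloor$. Take the inputs $(s,a,e)$, where $(s,a)\in Z$ and $e$ is zero or a standard unit vector of $\mathbb R^{d-2}$. Every function of $e$ is affine on these $d-1$ points. Hence the tests $a=\alpha_is+\beta_i(e)$ label the $d-1$ copies of $Z$ independently. □

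### 6.2 Grids

**Proof of Theorem 1.** Order the sides so that $a_1\ge a_2\ge\dots\ge2$. Write $Y=Y'\times Y''$, where $Y'$ has the odd-numbered coordinates and $Y''$ the even-numbered ones. The rank $r'$ of $Y'$ is at least $r/2$. Also $|Y'|\le a_1|Y''|$, so $|Y''|^2\ge N/(2r)$.

*Dividing $Y'$.* Call two points neighbors if they differ in exactly one coordinate. A *star* is a set of $p=\lceil r'/2\rceil$ neighbors of some point, its center. While less than half of $Y'$ is covered, averaging gives a point with at least $p$ uncovered neighbors. Hence disjoint stars can be chosen to cover at least half of $Y'$.

Each member of a star has a coordinate value shared with neither the center nor any other member. Therefore every function on a star extends to an additive function. Every subset of a star is also a level set. To see this, give weight 0 to the center's values, weight 1 to the distinguishing values of the subset, and weight 2 to all other values. Then require total weight 1.

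*Reducing the claim.* Put $\ell=\min\{K,\lfloor|Y''|^{1/2}\rfloor\}$. It suffices to shatter
$$\gtrsim\min\{N,\ rK\log2\ell\}\tag{2}$$
points. Indeed, if $\ell<K$, then $2\ell\ge(N/2r)^{1/4}$. So either $\log2\ell\gtrsim\log2K$, or $K>N/2r$ and (2) is already of order $N$.

If $\ell$ is bounded, use one level set for each of $K$ sets $P\times\{y''\}$, with $P$ a star, or for all such sets if there are fewer. This shatters at least $\min\{Kp,N/2\}$ points, as required. We now assume that $\ell$ is large, and put $m=\lceil\log2\ell\rceil$.

*Dividing $Y''$.* Multiply the sides of $Y''$ in order until the product reaches $m$. Let $q<m$ be the product just before this happens, and let $a^*$ be the next side. Put $g=\lceil m/q\rceil$, so that $g\le a^*$ and $m\le qg<2m$.

Keep the first $g\lfloor a^*/g\rfloor$ values of that coordinate, which are at least half of them. Write each as a remainder and a quotient modulo $g$. Let $s$ be the mixed-radix number formed by the earlier coordinates and the remainder. Let $a$ be the number formed by the quotient and the later coordinates. Both are additive functions. They identify a subset of $Y''$ with $[m]\times[B]$, where $B\ge|Y''|/(4m)\ge3\ell$. We use only this subset.

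*Labelling.* Choose $\lfloor B/3\ell\rfloor$ disjoint intervals of length $3\ell$ in $[B]$. A star $P$ and an interval starting at $a_0$ define a *block*. Give this block the $\ell$ level sets
$$y'\in P,\qquad a-a_0=\alpha_is+\beta_i(y'),$$
where the functions $\beta_i:P\to[2\ell]$ are arbitrary. They meet no other block, and by Lemma 1 their unions shatter at least $p\ell m/17$ points of this one.

If all blocks can be served, we shatter $\gtrsim|Y'|Bm\gtrsim N$ points. Otherwise we serve $\lfloor K/\ell\rfloor$ blocks and shatter $\gtrsim rKm$ points. This proves (2). □

**Proof of Theorem 2.** We may assume that $n$ is large. Choose a power of two $m$ with $n/20<m\le n/10$. Put $k=n-m$ and $p=\lfloor k/4\rfloor$.

Label the coordinates of $\{0,1\}^m$ by the elements of $\mathbb F_2^{\log m}$. Call a vector a center if the labels of its nonzero coordinates sum to zero. Every vector has exactly one neighboring center. Thus $\{0,1\}^m$ is partitioned into $2^m/m$ spheres, each consisting of the neighbors of a center. As above, every subset of a sphere is a level set.

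Let $X\subseteq\{0,1\}^k\times\{0,1\}^m$, and fix a sphere $S$. For $\sigma\subseteq S$, put
$$U_\sigma=\{u:\ \{v\in S:(u,v)\in X\}=\sigma\}.$$
As long as $U_\sigma$ has more than $2^{0.82k}$ points, it shatters some $p$ coordinates, because $H_2(1/4)<0.82$. Choose $u_1,\dots,u_p\in U_\sigma$ whose restrictions to these coordinates are the unit vectors.

If an affine combination of the $u_i$ is Boolean, then its coefficients are 0 or 1 and sum to 1. Hence $\{u_1,\dots,u_p\}$ is the intersection of the cube with its affine hull. It is therefore a level set, and so is $\{u_1,\dots,u_p\}\times\sigma$. Remove these points from $U_\sigma$ and repeat. Treat the last $2^{0.82k}$ or fewer points singly.

Since $m\le k/9$, the number of level sets used for $S$ is at most
$$2^k/p+2^m2^{0.82k}=O(2^k/n).$$
Summing over the spheres gives $O(2^n/n^2)$ hyperplane sections, each computed by one test.

Conversely, if $M$ hidden nodes suffice for all functions, then Lemma 4 gives $2^n\lesssim nM\log2M$. Hence $M\gtrsim2^n/n^2$. □

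### 6.3 General Position

**Proof of Lemma 3.** Write $n=n_1$, $M=n_2$, $R=R(n,d)$ and $t=\min(n,d)$. Lemma 2 covers $M\le2$. If $t$ is bounded, use $t$ groups of $\lfloor n/t\rfloor$ parallel hyperplanes. They present a grid of rank at least $n/2$ and size at least $(n/t)^t\ge e^{-t}R$, so Corollary 1 applies. Assume from now on that $M\ge3$ and $t$ is large. In particular, $R\ge(n/100)^{100}\ge n^{50}$.

*The arrangement.* Regard an input as the polynomial $q(\tau)=-1+x_1\tau+\dots+x_d\tau^d$, and let $y_i=[q(i)\ge0]$. Placing roots at half-integers realizes every $y$ for which $0,y_1,\dots,y_n$ changes value at most $d$ times. There are $R$ such strings, and we choose one input for each.

Let $D(y)=\{i:y_i=1,\ y_{i+1}=0\}$. The number of changes is $2|D(y)|+y_n$. Prescribing $D(y)=D$ fixes $2|D|$ coordinates. On each remaining interval of coordinates, $y$ is an arbitrary nondecreasing string. The only exception is that the last interval is forced to be zero when $2|D|=d$. Thus the strings with $D(y)=D$ form a grid $Y_D$ presented by the first layer. Its rank is $n-2|D|$, less the length of any forced interval.

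*Many strings lie in grids of large rank.* For a uniformly random string, the change positions form a uniform subset of $\{1,\dots,n\}$ of size at most $d$. Its mean size is at most $n/2$, so its size exceeds $3n/4$ with probability at most $2/3$. A forced interval longer than $n/8$ requires exactly $d$ changes, all avoiding that interval. This has probability at most $(7/8)^d$. Outside these two events, the rank is at least $n/8$.

*There are at most $R^{0.9}$ grids.* A set $D$ has no two consecutive elements, so there are at most $2^{0.7n}$ of them. This suffices if $d\ge n/4$, since then $R\ge2^{0.8n}$. If $d<n/4$, then $\binom n{i+1}/\binom ni\ge3n/(4d)$ for $i<d$. Therefore
$$\frac{R}{R(n,\lfloor d/2\rfloor)}\ge\Big(\frac{3n}{4d}\Big)^{d/2}\ge\Big(\frac{en}{d}\Big)^{d/10}\ge R^{0.1},$$
and this suffices because $|D|\le d/2$.

Call a grid *good* if its rank is at least $n/8$ and its size is at least $R^{1/20}$. By the last two paragraphs, the good grids contain at least $R/4$ strings.

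*Allocating tests.* Put $K=\min\{\lfloor M/3\rfloor,R\}$. The *quota* of a good grid $Y$ is $\lceil|Y|/(n\log R)\rceil$, which is at least $R^{1/40}$. By Theorem 1, a full quota of level sets shatters $\gtrsim|Y|$ points. This is $\gtrsim n\log R$ points per level set. A smaller number $K'\ge1$ shatters $\gtrsim nK'\log2K'$ points.

Distribute $K$ level sets by filling quotas in turn. If all quotas are filled, the shattered sets have total size $\gtrsim R$. Otherwise at least $K/2$ level sets go to filled grids, or at least $K/2$ go to the one partly filled grid. In both cases the total is $\gtrsim nK\log2K$.

*Combining the grids.* Let $C_D$ be the subcube $\{y:D(y)\supseteq D\}$. Include its equations in each test assigned to $Y_D$, and spend one more node on its indicator. This uses at most $3K$ nodes. Let $f_D$ count the satisfied tests assigned to $Y_D$. A node in the next layer takes the sign of
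$$\sum_D\Lambda^{|D|}\,(2f_D-1_{C_D}),$$
where the sum is over grids that received tests. On such a grid $Y_D$, only $D$ and its proper subsets contribute. For large $\Lambda$, the sum is therefore positive when $f_D\ge1$ and negative otherwise. So the union of the shattered sets is shattered. □

### 6.4 The Upper Bound

**Proof of Lemma 4.** Suppose that $N>W_k$ points are shattered. On $N$ given input vectors, a node of fan-in $p$ has at most $R(N,p+1)\le(eN/p)^{2p}$ output patterns. Once the first $k$ layers' outputs are fixed, the rest of the network gives at most $2^\rho$ labellings. Multiplying these bounds and taking logarithms,
$$N\le\rho+2E_k+2W_k\log\frac{eN}{2W_k}\le\rho+2E_k+\frac N2+O(W_k).$$
Thus $N\lesssim\rho+E_k$. Applying the same count to all nodes, including the output node, gives $N\lesssim E_L$ by (1). □

### 6.5 Later Layers

**Proof of Lemma 5.** Renumber the layers so that $i=0$. By fixing some bits of $z$, we may assume that $2^b\le E(\text{layers }2,\dots,k)$. We must show that $V\gtrsim2^b$, and may assume that $b$ is large.

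Each of the layers $1,\dots,k-1$ has $b$ *index nodes*, an *answer node* and a *flag node*. Its other nodes are *spare*. The index starts as $z$ and the answer as 0. These values are copied forward unless we say otherwise, and the final answer is copied to the output.

If $g$ is a threshold function of a layer and $u$ is an output of that layer or its negation, then $u\wedge g$ and $u\vee g$ are threshold functions. Consequently, for a conjunction $\chi$ of such literals, a single node computes either of
$$u\wedge\neg\chi,\qquad u\vee(\chi\wedge g).\tag{3}$$
The first operation clears a node on the inputs selected by $\chi$. The second writes $g$ into a cleared node, or adds it to the answer by an OR. Neither affects the other inputs.

*Presenting a subcube.* Let $Q$ be a subcube of indices with dimension $\beta\ge b/3$, and let $p\le n_{j-1}$. The index nodes of layer $j-1$ present $Q$ with rank $\beta$. If $p\ge8b$, let spare nodes compute all $2^u$ conjunctions of $u=\min\{\beta,\lfloor\log(p/2)\rfloor\}$ free bits. Then $Q$ is presented as $[2^u]\times[2]^{\beta-u}$, and at least $b$ spare nodes remain. In either case the rank is $\gtrsim\min\{p,|Q|\}$. By Theorem 1, $K$ tests on this presentation shatter
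$$\gtrsim\min\{|Q|,\ pK\log2K\}\tag{4}$$
points. The tests may lie in different layers, each preceded by the same presentation.

*Selecting layers.* By Corollary 1, each layer $j\in\{2,\dots,k\}$ alone gives $V\gtrsim\min\{2^b,E(\text{layer }j)\}$. We may therefore assume that $n_j\le2^b$ for all $1\le j<k$.

Apply (1) to layers $2$, $k-1$, $k$ and the four residue classes modulo 4 of the remaining layers. Either a single layer finishes the proof, or some class $J\subseteq\{3,\dots,k-2\}$ has $E(J)\gtrsim2^b$. For $j\in J$, call layers $j-2,\dots,j+1$ its *window*. These windows are disjoint.

The *type* of $j$ is $(p,n)$, where $p$ and $n$ are $n_{j-1}$ and $n_j$ rounded down to powers of two. There are at most $b^2$ types, and always $n>b/2$. For a type that occurs $T$ times, put $\kappa=pnT\log(nT)$. The first inequality of (1) gives $\sum\kappa\gtrsim2^b$.

Discard the types with $\kappa<2^b/b^3$, which reduces the sum by at most $2^b/b$. Round each remaining $\min\{\kappa,2^b\}$ down to a power of two. In decreasing order of size, assign disjoint subcubes of these sizes, defined by prefixes of $z$, until the types or the cube run out. Each selected type now owns a subcube $Q$ with $|Q|\le\kappa$ and a prefix of length $O(\log b)$. The total size is $\gtrsim2^b$.

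It remains to shatter $\gtrsim|Q|$ points in each $Q$, using only its own windows and changing no index or answer outside $Q$. There are four cases. In the last three, $n<4b$, so that
$$|Q|\lesssim pbT\log(bT).\tag{5}$$

**Case 1: $n\ge4b$.** In each window, layer $j-1$ presents $Q$, and spare nodes of layer $j$ perform $n/4$ tests. Layer $j+1$ adds their OR to the answer, conditional on the prefix of $Q$. Apply (4) with $K=nT/4$.

**Case 2: $n<4b$ and $p\le2^{b/4}$.** Divide $Q$ into subcubes of dimension $\lfloor b/2\rfloor$, called *pages*. A window serves one page by borrowing the index nodes that are constant on it:

- Layer $j-2$ sets the flag to the indicator of the page.
- Layer $j-1$ presents the page, and clears the borrowed nodes on flagged inputs.
- Layer $j$ writes $\lfloor b/4\rfloor$ tests into these nodes on flagged inputs.
- Layer $j+1$, on flagged inputs, adds their OR to the answer and resets the borrowed nodes to the page's constant values.

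For a page $P$, take $K=\lceil|P|/(pb)\rceil\ge2^{b/5}$. By (4), these tests shatter $\gtrsim|P|$ points, and they occupy $O(|P|/(pb^2))$ windows.

We have $T\gtrsim|Q|/(pb^2)$. This follows from (5) if $T\le2^b$, and is immediate otherwise. Since the number of pages tends to infinity with $b$, a constant fraction of them can be served.

**Case 3: $n<4b$, $p>2^{b/4}$ and $T\le b$.** Let $T'$ be $T$ rounded down to a power of two. Extend the prefix to divide $Q$ into $T'$ equal subcubes, and give one window to each.

Layer $j-1$ presents the subcube entirely on spare nodes, including a second copy of the index. On that subcube, it also clears the ordinary index nodes outside the prefix. Layer $j$ writes $\lfloor b/4\rfloor$ tests into them. Layer $j+1$ adds their OR to the answer. All these steps use (3), conditional on the extended prefix.

The overwritten bits are lost, but these inputs have already received their labels. Their prefix is intact, so no other window acts on them. By (4) and (5), the number of points shattered is
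$$\gtrsim\min\{|Q|,\ pbT\log b\}\gtrsim|Q|.$$

**Case 4: $n<4b$, $p>2^{b/4}$ and $T>b$.** Choose a power of two $h$ with $b/16<h\le b/8$. Extend the prefix to divide $Q$ into $h$ equal subcubes. Assign them disjoint pairs of index positions outside the extended prefix. Let $Q_\nu$ be the quarter of the $\nu$th subcube on which its own pair is $00$.

Use the windows of this type two at a time.

- In the first window, layer $j-1$ presents all the $Q_\nu$ at once, using one family of conjunctions on bits outside the extended prefix. At most two of those bits are fixed on $Q_\nu$, so (4) still holds for each $Q_\nu$. For every $\nu$, layer $j$ writes one test into the $\nu$th pair, conditional on the $\nu$th prefix.
- These values are copied forward to the second window. Windows of other types do not affect them, since the prefix is intact.
- In the second window, $h$ spare nodes of layer $j-1$ detect the events "prefix $\nu$, and pair $\nu$ equals $10$". The same layer clears each pair, conditional on its prefix. Layer $j$ adds the OR of the detectors to the answer.

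After both windows, the indices in every $Q_\nu$ are restored. So each $Q_\nu$ receives $\lfloor T/2\rfloor$ tests in all. By (4) and (5), the number of points shattered is
$$\gtrsim h\min\{|Q|/h,\ pT\log T\}\gtrsim|Q|.$$

In every case, the labels on $Q$ depend only on the tests of its own type. Hence the union of the shattered sets is shattered, and $V\gtrsim2^b$. □

### 6.6 Bounds on $V$

**Proof of Theorem 4.** Let $F$ be the stated minimum. The upper bound follows from $V\le2^d$ and Lemma 4, since layer $k$ takes at most $2^{n_k}$ values.

For the lower bound we may assume that $F$ is large. Let $k$ be the least index with $E_k\ge F/2$. Then $2^{n_j}\ge F/2$ for $j<k$. By (1), either $E_1\gtrsim F$ or $E(\text{layers }2,\dots,k)\gtrsim F$. In the first case, apply Corollary 1 to the input cube. In the second, apply Lemma 5 with $i=0$ and $b=\lfloor\log F\rfloor-3$. □

**Proof of Theorems 3 and 5.** The first layer takes at most $R$ values, so Lemma 4 gives $V\lesssim F(R)$.

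Put $\rho=R$ if $L\le2$, and $\rho=G$ otherwise. Write $F=F(\rho)$, which we may assume is large. Let $k$ be the least index with $E_k\ge F/2$. If $k=1$, use Lemma 2. Otherwise $R\ge\rho\ge F/2$, and $2^{n_j}\ge F/2$ for $2\le j<k$. By (1), at least one of
$$E(\text{layer }1),\qquad E(\text{layer }2),\qquad E(\text{layers }3,\dots,k)$$
is $\gtrsim F$. Lemmas 2 and 3 handle the first two possibilities.

In the third, $L\ge3$, and the first layer presents a grid of size $G$ whose sides are powers of two. The binary digits of its coordinates are additive functions. Hence Lemma 5 applies with $i=1$ and $b=\lfloor\log F\rfloor-3$. Thus $V\gtrsim F(\rho)$ in all cases.

Finally, $G\ge(n_1/2t)^t\ge(2e)^{-d}R$. If $n_1\le d$, then $G=R$. If $n_1>d$, then $G\ge2^d$, so $F(G)=F(R)$ whenever $F(R)\le2^d$. This proves Theorem 5. For $L=2$, inequality (1) gives $E_2\asymp E_1+nM\log2M$, and Theorem 3 follows. □
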